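# The Minimax Error of Hyper-Gradient Estimation over Stochastic and Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-Gradient Push (HGP) and its variance-reduced form estimate hyper-gradients over randomly appearing one-way links. Their error bound has a floor, caused by the random links and the minibatches, and requires very small Jacobians. We give an estimator that has no floor, needs only a contractive mean Jacobian and finite variances, and sends one vector per message. After $M$ rounds, a link of frequency $q$ contributes its variance discounted by $e^{-\Theta(qM)}$. The network's share of the mean squared error is therefore $O(M^{-2})$ with no lower bound on the frequencies, and exponentially small on every fixed network. Averaged stochastic approximation gives order $M^{-1}$. We prove a matching lower bound for every normalized list of link strengths and frequencies, valid even with unlimited messages. The two bounds agree up to universal constants multiplying the error and the number of rounds.

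## 1 Introduction

In personalized decentralized bilevel optimization, each client tunes its own hyperparameters using the gradient of a shared outer cost. Terashita & Hara (2022) introduced HGP and VR-HGP to estimate this hyper-gradient on stochastic directed networks. Their Theorem 1 bounds the error after $M$ iterations, with probability $1-\epsilon$, by

$$
C_{\alpha,\beta}\,\tau\sqrt{\Big(K^2+\frac{4n}{b}\Big)\log\frac{n(d_y+d_\lambda)}{\epsilon}}+e^{-\Omega(M)},
\qquad K^2=\sum_{i,j}\frac{\bar p_{ij}^2}{\bar\delta_{j\to i}^2}. \tag{1}
$$

Here $n$ is the number of clients, $b$ the batch size, $\bar p_{ij}$ a mean mixing weight and $\bar\delta_{j\to i}$ a link frequency. The factor $C_{\alpha,\beta}$ depends on two tuning weights, and $\tau$ is a scale factor.

For fixed tuning weights, (1) does not tend to zero. Averaging the iterates removes the floor, but it treats a missing message as fresh noise and so pays the Monte Carlo rate for the links. Waiting for every neighbor removes this noise, but then the rarest link sets the pace. We determine the best achievable error.

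Our contributions are the following.

- We introduce *Anchored HGP* and bound its error in terms of the individual link frequencies, with no dependence on dimension (Theorem 1). The assumptions are weaker than those of (1).
- We show that the bound is minimax optimal for each link profile separately, at all horizons and noise levels, when the contraction factor is at least $1/2$ (Theorem 2).
- Under the assumptions of (1), we replace its right-hand side by $C\tau\sqrt{K^2k^2/M^2+nk/(bM)}$, where $k=\lceil\log_2(1/\epsilon)\rceil$ (Corollary 4). No tuning of VR-HGP achieves this (Proposition 6).

**Notation** $\|\cdot\|$ is the Euclidean or spectral norm, $\langle A\rangle_{ij}$ is a block of $A$, and $v_i$ is a block of $v$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Preliminaries

We recall the model of Terashita & Hara (2022).

**Hyper-gradient of a networked fixed point** The inner iteration is

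$$y_i\leftarrow\sum_jp_{ji}\,\varphi_j(y_j;\lambda_j,\zeta_j)+\psi_i(y_i;\lambda_i,\zeta_i).$$

Here $y_i\in\mathbb R^{d_y}$ is a parameter, $\lambda_i\in\mathbb R^{d_\lambda}$ a hyperparameter and $\zeta_i$ a minibatch. The random weights $p_{ij}$ have a row-stochastic mean $\bar P=(\bar p_{ij})$. Stochastic gradient push (SGP) is a special case. At a stationary point of the mean iteration, client $i$ can sample the blocks

$$
\langle\tilde A\rangle_{ij}=\bar p_{ij}\partial_{y_i}\varphi_i+\mathbb 1_{i=j}\partial_{y_i}\psi_i,\qquad
\langle\tilde B\rangle_{ij}=\bar p_{ij}\partial_{\lambda_i}\varphi_i+\mathbb 1_{i=j}\partial_{\lambda_i}\psi_i. \tag{2}
$$

Let $\bar A,\bar B$ be their means, and let $c^y,c^\lambda$ be the partial gradients of the outer cost. The hyper-gradient is

$$g^*=\bar Bw^*+c^\lambda,\qquad w^*=H^{-1}c^y,\qquad H=I-\bar A .$$

Client $i$ holds $c_i^y,c_i^\lambda$ and must estimate $g_i^*$. As in (1), the stationary point is given. Our upper bounds apply to arbitrary block matrices, whether or not they have the form (2).

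**Links** A pair $ij$ with $i\ne j$ is a *link* if $\langle\tilde A\rangle_{ij}$ or $\langle\tilde B\rangle_{ij}$ can be nonzero. Its receiver $i$ needs a vector held by its sender $j$. Let $\delta_{ij}^{(t)}\in\{0,1\}$ indicate that the channel $j\to i$ is open in round $t$, and write $q_{ij}=\bar\delta_{j\to i}>0$. HGP corrects for closed channels by multiplying each received vector by $1/q_{ij}$.

## 3 The Estimation Problem

Let $\mathcal F_t$ be the history before round $t$.

**Assumption 1.** $\|\bar A\|\le\eta<1$ and $\|\bar B\|\le G$, where $G>0$. We put $\mu=1-\eta$.

**Assumption 2.** The samples $(\tilde A^{(t)},\tilde B^{(t)})$ are identically distributed, and each is independent of $(\mathcal F_t,\delta^{(t)})$. For both $\tilde X=\tilde A$ and $\tilde X=\tilde B/G$, all links $ij$ and all vectors $v,v'$,

$$\mathbb E\|(\tilde X-\bar X)v\|^2\le\sigma^2\|v\|^2,\qquad \mathbb E\|\langle\tilde X\rangle_{ij}v'\|^2\le a_{ij}^2\|v'\|^2 .$$

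**Assumption 3.** Given $\mathcal F_t$, each $\delta_{ij}^{(t)}$ has mean $q_{ij}$, and distinct links with the same receiver are uncorrelated.

We call $a_{ij}$ the *strength* of a link. Unlike the full independence assumed for (1), Assumption 3 allows symmetric links and senders that choose one random recipient.

The network enters our bounds through two functions, where the sums run over the links with sender $j$:

$$
\nu(t)=\max_j\sum_i\frac{a_{ij}^2}{q_{ij}}e^{-q_{ij}t},\qquad
\Lambda(s)^2=\max_j\sum_i\frac{a_{ij}^2}{q_{ij}}\min\Big\{\frac1{q_{ij}},s\Big\}. \tag{3}
$$

The number $\nu(0)$ bounds the variance caused by HGP's reweighting. In $\nu(t)$, each link is discounted by roughly the probability that it has not yet appeared.

The ratio $\max\{1,\Lambda(s)\}/s$ is continuous and strictly decreases from infinity to zero. Hence there is a unique *time scale* $T$ with $\mu T=\max\{1,\Lambda(T)\}$. We define

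$$
\mathcal R(t)=\min\Big\{1,\ e^{-t/T}+\frac{\nu(t)+\sigma^2}{\mu^2t}\Big\}. \tag{4}
$$

## 4 Optimal Estimation over Stochastic and Directed Networks

### 4.1 Anchored HGP

Given a budget of $M$ rounds, set

$$s=\max\{T,\ \sigma\sqrt M/\mu\},\qquad \gamma=\frac{c_0}{\mu s},\qquad c_0=\frac1{200}.$$

If $M<s$, return $\hat g=c^\lambda$. Otherwise, call a link *fast* if $q_{ij}\ge1/s$ and *slow* if not. Give each fast link the weight $\theta_{ij}=a_{ij}^2/(2\mu sq_{ij})^2$. Since $\Lambda(s)\le\mu s$, every sender $j$ satisfies

$$
\sum_{i:\ ij\text{ fast}}\theta_{ij}\le\frac14,\qquad \sum_{i:\ ij\text{ slow}}\frac{a_{ij}^2}{q_{ij}}\le\mu^2s. \tag{5}
$$

All state vectors below start at zero. In each round, client $j$ broadcasts its iterate $w_j$. No acknowledgment is needed.

**Caching at the receiver** Client $i$ stores the last vector $z_{ij}$ received from $j$ and reweights only the change:

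$$
\hat w_{ij}^{(t)}=z_{ij}^{(t)}+\frac{\delta_{ij}^{(t)}}{q_{ij}}\big(w_j^{(t)}-z_{ij}^{(t)}\big),\qquad
z_{ij}^{(t+1)}=z_{ij}^{(t)}+\delta_{ij}^{(t)}\big(w_j^{(t)}-z_{ij}^{(t)}\big).
$$

We put $\hat w_{ii}=w_i$.

**Anchoring at the sender** A cache helps only if the sender moves little between deliveries. For each fast link $ki$, the sender $i$ therefore keeps a moving average $m_{ki}$ at the frequency of that link, and is pulled toward it:

$$
\begin{aligned}
w_i^{(t+1)}&=w_i^{(t)}+\gamma\Big(c_i^y-w_i^{(t)}+\sum_j\langle\tilde A^{(t)}\rangle_{ij}\hat w_{ij}^{(t)}\Big)-\sum_{k:\ ki\text{ fast}}\theta_{ki}q_{ki}\big(w_i^{(t)}-m_{ki}^{(t)}\big),\\
m_{ki}^{(t+1)}&=m_{ki}^{(t)}+q_{ki}\big(w_i^{(t)}-m_{ki}^{(t)}\big).
\end{aligned}
$$

Each anchor damps motion on the time scale of its own link. Their total weight is at most $1/4$, however many time scales are present. This is why no logarithmic factor appears.

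**Output** With $M_0=\lfloor M/2\rfloor$, client $i$ returns

$$\hat g_i=c_i^\lambda+\frac1{M-M_0}\sum_{t=M_0}^{M-1}\sum_j\langle\tilde B^{(t)}\rangle_{ij}\hat w_{ij}^{(t)} .$$

Under (2), a round takes a constant number of Jacobian-vector products per client. Beyond what HGP needs, a client stores one vector per incident link. It must also know $\mu$, $s$, and the strengths and frequencies of its outgoing links.

### 4.2 Estimation Error

**Theorem 1** (Upper bound). Under Assumptions 1–3, for every $M\ge1$, Anchored HGP satisfies

$$\mathbb E\|\hat g-g^*\|^2\le C\,G^2\|w^*\|^2\,\mathcal R(cM).$$

Note that $\|w^*\|\le\|c^y\|/\mu$. For a simpler form, let $\Lambda_\infty^2=\max_j\sum_ia_{ij}^2/q_{ij}^2$. Then $T\le\max\{1,\Lambda_\infty\}/\mu$, $\nu(t)\le\Lambda_\infty^2/t$ and $e^{-t/T}\le(T/t)^2$, so

$$
\mathcal R(t)\le\frac1{\mu^2}\Big(\frac{1+2\Lambda_\infty^2}{t^2}+\frac{\sigma^2}{t}\Big). \tag{6}
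$$

Also $T\le\max\{1/\mu,\nu(0)/\mu^2\}$. Thus $\mathcal R(t)$ never exceeds the Monte Carlo bound $e^{-\mu t}+(2\nu(0)+\sigma^2)/(\mu^2t)$.

**Optimality** A *profile* $\pi$ is a nonempty finite list of pairs $(a_k,q_k)$ with $a_k>0$, $q_k\in(0,1]$ and $\sum_ka_k^2\le1$. The last condition holds for the entries of any column of a contraction. Define $\mathcal R_\pi$ by (3)–(4), with the sums taken over the list.

Fix $\pi,\eta,\sigma,G$. Consider all instances, of any size and dimension, that satisfy Assumptions 1–3 and in which the pairs $(a_{ij},q_{ij})$ of each sender form a sublist of $\pi$.

In a *protocol*, a client knows the graph, these parameters and its own blocks of $c^y,c^\lambda$. It sees its own sampled block rows in each round. Computation and message size are unlimited, and a message travels one hop per round. We also allow the reverse channel of every link to be permanently open. Set

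$$\mathrm{Risk}(M)=\inf_{M\text{-round protocols}}\ \sup_{\text{instances},\ c^y\neq0}\ \frac{\mu^2\,\mathbb E\|\hat g-g^*\|^2}{G^2\|c^y\|^2}.$$

**Theorem 2** (Minimax error). For every profile $\pi$, $\eta\in[1/2,1)$, $\sigma\ge0$ and $M\ge1$,

$$c\,\mathcal R_\pi(CM)\le\mathrm{Risk}(M)\le C\,\mathcal R_\pi(cM).$$

**Consequences** Let $\epsilon\in(0,1)$, $k=\lceil\log_2(1/\epsilon)\rceil$ and $M\ge k$. Run Anchored HGP $k$ times with $\lfloor M/k\rfloor$ rounds each. Every client then selects, among its own $k$ outputs, one that is the center of a smallest ball containing a strict majority of them. Call the result $\hat g^{\rm med}$.

**Corollary 3.** Under Assumptions 1–3, with probability at least $1-\epsilon$,
$$\|\hat g^{\rm med}-g^*\|^2\le CG^2\|w^*\|^2\mathcal R(cM/k).$$

The bound (1) assumes that the per-sample derivatives of $\varphi_i,\psi_i$ in $y_i$ and $\lambda_i$ have norms at most $\eta_A/(2\kappa)$ and $\eta_B/(2\kappa)$, respectively. Here $\eta_A<1$ and $\kappa=\sum_{i,j}\bar p_{ij}/\bar\delta_{j\to i}$. Its scale factor is $\tau=\eta_B\|c^y\|/(\kappa(1-\eta_A))$.

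**Corollary 4.** Under the assumptions of (1), with $n\ge2$, with probability at least $1-\epsilon$,
$$\|\hat g^{\rm med}-g^*\|\le C\tau\sqrt{\frac{K^2k^2}{M^2}+\frac{nk}{bM}}.$$

**Corollary 5.** Fix an instance satisfying Assumptions 1–3 with $\sigma>0$, and average from $M_0=\lceil M^{3/4}\rceil$ instead. Then $\sqrt M(\hat g-g^*)$ converges in law to $N(0,\operatorname{Cov}\xi)$, where
$$\xi=\bar BH^{-1}(\tilde A-\bar A)w^*+(\tilde B-\bar B)w^* .$$

By the delta method, this is also the limit for a central server that collects all sampled matrices and solves the empirical system exactly.

**Proposition 6.** There is a two-client instance with $\sigma=0$ on which $M$ iterations of VR-HGP have mean squared error at least $\|w^*\|^2/(M+1)$ for all tuning weights. On it, Anchored HGP has mean squared error at most $Ce^{-cM}\|w^*\|^2$.

Appendices A–C contain the proofs.

## 5 Related Work

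**Hyper-gradients over networks** The model and the receiver-side reweighting are due to Terashita & Hara (2022). Their later version (Terashita & Hara, 2023) runs Push-Sum inside each Neumann step, and its bound retains a sampling floor. Chen et al. (2022) treat static networks. Ma et al. (2026) prove stationarity rates for a first-order bilevel method on time-varying digraphs. These three works concern consensus problems and do not determine the error caused by random links.

**Stochastic approximation** Vanishing hyper-gradient error for a single agent is known (Grazzi et al., 2021). Iterate averaging and its optimal covariance are classical (Polyak & Juditsky, 1992), and sharp finite-time bounds are available (Mou et al., 2020; Durmus et al., 2022). Applied to HGP's reweighted matrices, these results keep the link variance in the leading $1/M$ term. Our sampling rate is the familiar one. The new parts are the replacement of $\nu(0)$ by $\nu(cM)$, the time scale $T$, and the optimality of both.

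**Variance reduction** Our cache is the control variate of SAGA (Defazio et al., 2014), applied to messages. Pulling an iterate toward a stored point is the negative momentum of Allen-Zhu (2017), also used by Zhou (2018) and, for monotone operators, by Alacaoglu & Malitsky (2022). The closest bound we know for nonuniform table updates is that of Diakonikolas (2024). It starts from a full operator evaluation, and its squared complexity parameter is cubic in the inverse sampling probabilities. Using one anchor per link gives the quadratic dependence in (3). We need no full evaluation, so some links may never appear.

**Delays and lower bounds** Asynchronous iterations are well understood for maximum-norm contractions (Feyzmahdavian & Johansson, 2021). Donato Ridgley et al. (2023) use per-neighbor memory against packet loss. Lower bounds based on the travel time of information appear in Scaman et al. (2017) and, with heterogeneous delays, in Even et al. (2021). We use that principle with instances built from the prescribed profile. The selection rule in Corollary 3 is the metric median studied by Hsu & Sabato (2016), applied separately at each client.

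## 6 Examples

**Stochastic gradient push** SGP copies its push-sum weight into its message, so $\|\partial_y\varphi_i\|\ge1$ and the Jacobian condition of (1) fails. Conservation of the total weight also gives $\bar A$ an eigenvalue one.

The weights do not depend on $\lambda$, however. We may fix them at their stationary values $\omega_j=\sum_i\omega_i\bar p_{ij}$, which are positive when $\bar P$ is irreducible. For the variant that takes its gradient step before mixing, this leaves
$$\langle\bar A\rangle_{ij}=\bar p_{ij}(I-\alpha_iS_i/\omega_i),$$
where $S_i\succ0$ is the local Hessian and $\alpha_i$ the learning rate. Jensen's inequality gives $\sum_i\omega_i\|\sum_j\bar p_{ij}v_j\|^2\le\sum_j\omega_j\|v_j\|^2$. After block $i$ is rescaled by $\sqrt{\omega_i}$, Assumption 1 therefore holds whenever $0<\alpha_i\|S_i\|<2\omega_i$ for all $i$.

**One random recipient** Suppose each client sends half its mass to one uniformly chosen peer. Take $q_{ij}=1/(n-1)$, $a_{ij}=q_{ij}/2$ and $\sigma=0$. Then $T\le\sqrt n/\mu$ and $\nu(t)\le e^{-t/n}$. Relative error $\varepsilon\le1/2$ takes $O((n+\sqrt n/\mu)\log(1/\varepsilon))$ rounds. Waiting for all neighbors costs at least order $n$ rounds for each of the order $\mu^{-1}\log(1/\varepsilon)$ Neumann steps.

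**Many time scales** Fix $\eta\in[1/2,1)$ and $\alpha>0$. Take $\sigma=0$, $q_k=2^{-k}$ and $a_k^2=q_k^{1+\alpha}$ for $1\le k\le N$. Then $T$ is bounded uniformly in $N$, and Theorem 2 gives $\mathrm{Risk}(M)\asymp M^{-1-\alpha}$ for $M\le2^N$. Every polynomial rate faster than Monte Carlo thus occurs as a minimax rate over an arbitrarily long range.

## 7 Conclusion

We determined the minimax mean squared error of hyper-gradient estimation for every link profile, and attained it with one-vector messages. The method assumes known frequencies and a given stationary point, and it uses memory for each link. The lower bound concerns the worst fixed-point problem with a given profile, so a particular graph or a consensus problem may be easier. We do not claim that the dependence on $\epsilon$ in Corollary 3 is optimal.

## A Estimation Error of Anchored HGP

Assume $M\ge s$ until the end of Section A.3. We omit the round index when possible and mark the next round by a prime. Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and put $\Delta=w-w^*$. All second moments are finite, by induction on $t$.

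### A.1 One-Round Estimates

For $\tilde X=\tilde A$ and $\tilde X=\tilde B/G$, define the noise vectors $n_A$ and $n_B$ by

$$
(n_X)_i=\sum_j\langle\tilde X\rangle_{ij}\hat w_{ij}-(\bar Xw)_i
=((\tilde X-\bar X)w)_i+\sum_{j\ne i}\Big(\frac{\delta_{ij}}{q_{ij}}-1\Big)\langle\tilde X\rangle_{ij}(w_j-z_{ij}).
$$

Given $\mathcal F_t$ and the current sample, the factors $\delta_{ij}/q_{ij}-1$ for a fixed $i$ are centered and uncorrelated, with variances at most $1/q_{ij}$. Hence

$$
\mathbb E_tn_X=0,\qquad
\mathbb E_t\|n_X\|^2\le\mathcal N:=\sigma^2\|w\|^2+\sum_{ij}\frac{a_{ij}^2}{q_{ij}}\|w_j-z_{ij}\|^2. \tag{7}
$$

On a fast link, let $d_{ij}=w_j-m_{ij}$ and $o_{ij}=z_{ij}-m_{ij}$. Define

$$
D=\sum_{\rm fast}\theta_{ij}q_{ij}\|d_{ij}\|^2,\qquad
J=\sum_{\rm fast}\theta_{ij}q_{ij}\|o_{ij}\|^2,\qquad
Z=\sum_{\rm slow}\frac{a_{ij}^2}{q_{ij}}\|z_{ij}-w_j^*\|^2,
$$

$$
\Phi=\|\Delta\|^2+\sum_{\rm fast}\theta_{ij}\Big(\|m_{ij}-w_j^*\|^2+\frac{\|o_{ij}\|^2}{12}\Big),\qquad
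Q=\frac{c_0}{s}\|\Delta\|^2+\frac{D+J}{24}.
$$

By (5), $\Phi^{(0)}\le\frac54\|w^*\|^2$. Put $c_1=c_0/8$.

**Lemma 7** (Drift). In every round,

$$\gamma^2\mathcal N\le Q/2+2\gamma^2(\sigma^2\|w^*\|^2+Z), \tag{8}$$

$$\mathbb E_t\Phi'+Q/4\le(1-c_1/s)\Phi+2\gamma^2(\sigma^2\|w^*\|^2+Z). \tag{9}$$

*Proof.* We bound the three kinds of terms in $\mathcal N$ using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$.

- For the samples, $w=w^*+\Delta$ and $\gamma^2\sigma^2\le c_0^2/M\le c_0^2/s$.
- On a fast link, $w_j-z_{ij}=d_{ij}-o_{ij}$ and $\gamma^2a_{ij}^2/q_{ij}=4c_0^2\theta_{ij}q_{ij}$.
- On a slow link, $w_j-z_{ij}=\Delta_j-(z_{ij}-w_j^*)$, and (5) applies.

The result is
$$\gamma^2\mathcal N\le\frac{4c_0^2}{s}\|\Delta\|^2+8c_0^2(D+J)+2\gamma^2(\sigma^2\|w^*\|^2+Z),$$
which implies (8).

Let $f_j=\sum_{i:\,ij\text{ fast}}\theta_{ij}q_{ij}d_{ij}$. The update reads

$$\Delta'=\Delta-\gamma H\Delta-f+\gamma n_A. \tag{10}$$

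Cauchy–Schwarz and (5) give $\|f\|^2\le D/4$. Since $\gamma\le1/2$, it follows that $\|\gamma H\Delta+f\|^2\le\gamma\|H\Delta\|^2+D/2$. Assumption 1 gives
$$2\Delta^\top H\Delta=\|\Delta\|^2-\|\bar A\Delta\|^2+\|H\Delta\|^2\ge\mu\|\Delta\|^2+\|H\Delta\|^2 .$$
Therefore

$$\mathbb E_t\|\Delta'\|^2\le(1-c_0/s)\|\Delta\|^2-2\Delta^\top f+D/2+\gamma^2\mathcal N. \tag{11}$$

Now fix a fast link and drop its subscript. Convexity and $m-w_j^*=\Delta_j-d$ give

$$\|m'-w_j^*\|^2\le\|m-w_j^*\|^2+q(2\Delta_j^\top d-\|d\|^2). \tag{12}$$

The vector $o'$ equals $(1-q)d$ if the link is open, and $o-qd$ otherwise. Thus

$$\mathbb E_t\|o'\|^2=(1-q)\big(\|o\|^2-2q\,o^\top d+q\|d\|^2\big)\le(1-q/2)\|o\|^2+3q\|d\|^2. \tag{13}$$

Add $\theta$ times (12) and $\theta/12$ times (13), for all fast links, to (11). The terms $2\Delta^\top f$ cancel, leaving
$$\mathbb E_t\Phi'\le\Phi-\frac{c_0}s\|\Delta\|^2-\frac D4-\frac J{24}+\gamma^2\mathcal N\le\Phi-Q+\gamma^2\mathcal N .$$
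Fast links have $1/q\le s$, so $\Phi\le\frac32\|\Delta\|^2+2s(D+J)$. Hence $Q/4\ge c_1\Phi/s$. Together with (8), this proves (9). ∎

### A.2 Slow Links

It remains to control $Z$. The cache update gives, on every link,

$$
\mathbb E\|z_{ij}^{(t)}-w_j^*\|^2=(1-q_{ij})^t\|w_j^*\|^2+q_{ij}\sum_{u<t}(1-q_{ij})^{t-1-u}\,\mathbb E\|\Delta_j^{(u)}\|^2. \tag{14}
$$

Slow caches thus feed old errors back at many different rates. We sum (9) with weights adapted to all these rates. For $u\ge0$, define

$$
U(u)=\frac1{\mu^2s}\max_j\sum_{i:\ ij\text{ slow}}\frac{a_{ij}^2}{q_{ij}}e^{-q_{ij}u},\qquad
\Psi(u)=\max\{e^{-c_1u/s},\,U(c_1u)\},
$$

and let $h_t=\Psi((M_0-t)_+)$.

By (5), $\Psi(0)=1$. The function $\Psi$ is nonincreasing and dominates $U$. It is log-convex, being a maximum of positive sums of exponentials. Therefore

$$\Psi(u)\le\Psi(R)^{u/R}\qquad(0\le u\le R,\ R>0). \tag{15}$$

All decay rates occurring in $\Psi$ are at most $c_1/s$, so $h_t\le h_{t+1}\le e^{c_1/s}h_t\le2h_t$. Also, $h_t=1$ for $t\ge M_0$.

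**Lemma 8.** For every sender $j$ and integer $u\ge0$,
$$\sum_{i:\ ij\text{ slow}}a_{ij}^2\sum_{l\ge0}(1-q_{ij})^lh_{u+l}\le6\mu^2s\,h_u .$$

*Proof.* Put $R=(M_0-u)_+$ and write $h_u=e^{-xR}$, taking $x=0$ if $R=0$. Fix $q\in(0,1]$ and let $x'=\min\{x,q/2\}$. By (15),
$$h_{u+l}\le e^{-x(R-l)_+}\le e^{-x'(R-l)}.$$
Consequently,
$$q\sum_{l\ge0}(1-q)^lh_{u+l}\le\frac{q\,e^{-x'R}}{1-e^{-q/2}}\le3\big(h_u+e^{-qR/2}\big).$$
Take $q=q_{ij}$, multiply by $a_{ij}^2/q_{ij}$ and sum over $i$. The result is at most $3\mu^2s(h_u+U(R/2))$, and $U(R/2)\le U(c_1R)\le h_u$. ∎

**Lemma 9.** We have
$$\mathbb E\Phi^{(M_0)}+\mathbb E\Phi^{(M)}+\gamma^2\sum_{t=M_0}^{M-1}\mathbb E\mathcal N^{(t)}\le CE,\qquad E:=\|w^*\|^2\Big(\frac Ms\Psi(M_0)+\gamma^2\sigma^2M\Big).$$

*Proof.* Let $\mathcal Q=\sum_{t<M}h_{t+1}\mathbb EQ^{(t)}$ and $\mathcal Z=\sum_{t<M}h_{t+1}\mathbb EZ^{(t)}$. We insert (14) into $\mathcal Z$.

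We have $U(t)h_t\le\Psi(t)h_t\le\Psi(M_0)$, by (15) for $t<M_0$ and by monotonicity otherwise. So the first term of (14) contributes at most $2\mu^2sM\Psi(M_0)\|w^*\|^2$.

In the contribution of the second term, Lemma 8 bounds the coefficient of $\mathbb E\|\Delta_j^{(u)}\|^2$ by $6\mu^2s\,h_{u+2}\le12\mu^2s\,h_{u+1}$. Hence

$$2\gamma^2\mathcal Z\le4c_0^2E+24c_0\mathcal Q\le E+\mathcal Q/8. \tag{16}$$

Multiply (9) by $h_{t+1}$, use $h_{t+1}(1-c_1/s)\le h_t$, and sum over $t<N$. Since $h_0=\Psi(M_0)$ and $M\ge s$, for every $N\le M$ we get
$$h_N\mathbb E\Phi^{(N)}+\frac14\sum_{t<N}h_{t+1}\mathbb EQ^{(t)}\le CE+\mathcal Q/8 .$$
Taking $N=M$ bounds $\mathcal Q$ and $\mathbb E\Phi^{(M)}$ by $CE$. Taking $N=M_0$ then bounds $\mathbb E\Phi^{(M_0)}$. Finally, (8) and (16) bound the sum of the $\gamma^2\mathbb E\mathcal N^{(t)}$. ∎

### A.3 Proof of Theorem 1

Let $Y_j=\Delta_j+\sum_{i:\,ij\text{ fast}}\theta_{ij}(m_{ij}-w_j^*)$. Cauchy–Schwarz gives $\|Y\|^2\le\frac54\Phi$. The anchor updates cancel $f$ in (10), so $Y'=Y-\gamma H\Delta+\gamma n_A$. Summing this identity and substituting into the output gives

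$$
(M-M_0)(\hat g-g^*)=\bar BH^{-1}\Big(\frac{Y^{(M_0)}-Y^{(M)}}\gamma+\sum_{t=M_0}^{M-1}n_A^{(t)}\Big)+G\sum_{t=M_0}^{M-1}n_B^{(t)}. \tag{17}
$$

Both sums consist of martingale differences, and $\|\bar BH^{-1}\|\le G/\mu$. By (7) and Lemma 9,

$$
\mathbb E\|\hat g-g^*\|^2\le\frac{CG^2E}{(\gamma\mu M)^2}\le CG^2\|w^*\|^2\Big(\frac sM\Psi(M_0)+\frac{\sigma^2}{\mu^2M}\Big).
$$

The last bracket is at most $2$, because $\sigma\sqrt M/\mu\le s\le M$. Moreover,
$$\frac sM\Psi(M_0)\le C\Big(e^{-cM/s}+\frac{\nu(cM)}{\mu^2M}\Big).$$
If $s=T$, this proves the theorem. If $s=\sigma\sqrt M/\mu$, use $e^{-cM/s}\le C(s/M)^2=C\sigma^2/(\mu^2M)$.

Finally, suppose $M<s$. The output $c^\lambda$ has error at most $G\|w^*\|$. Either $M<T$ or $\sigma^2>\mu^2M$, so $\mathcal R(cM)\ge1/e$ for $c\le1$. The theorem holds in this case too. ∎

## B Lower Bound

Passing to sublists can only decrease $\nu$ and $T$, so the upper bound in Theorem 2 follows from Theorem 1. In this appendix, $\nu,\Lambda,T$ refer to $\pi$. We call the indices $k$ of the profile *types*. Note that $\mu\le1/2$ and $T\ge1/\mu\ge2$.

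### B.1 Hiding a Sign

Lemmas 10–12 use noiseless samples, independent links, $\bar B=GI$ and $c^\lambda=0$. Each compares two instances that differ only in the sign of $c^y$. In every construction the nonzero off-diagonal blocks of a row are equal. The instances therefore have the form (2) with linear $\varphi_i,\psi_i$.

Call a client *unreached* if it is outside the support of $c^y$ and no time-ordered path of open channels leads to it from that support within $M$ rounds. Couple the links and the protocol's randomness in the two instances. An unreached client gives the same output in both, while its targets are $\pm Gw_i^*$. Averaging the two squared errors shows that

$$
\mathrm{Risk}(M)\ge\frac{\mu^2}{\|c^y\|^2}\sum_i\|w_i^*\|^2\,\mathbb P(i\text{ is unreached}). \tag{18}
$$

**Lemma 10** (Rare links). For $M\ge T$,
$$\mathrm{Risk}(M)\ge\frac{c}{\mu^2M}\sum_{k:\ q_k<1/T}\frac{a_k^2}{q_k}e^{-2q_kM}.$$

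*Proof.* Use only the types with $q_k<1/T$. Put
$$n_k=\Big\lceil\frac1{q_kM}\Big\rceil,\qquad \tilde a_k=\frac{a_k}{\sqrt{n_kq_kM}}\le a_k .$$
Take $N$ scalar senders, where $N$ is a common multiple of the $n_k$. For each $k$, partition them into groups of size $n_k$. Give each group a new receiver, joined to its members by links of type $k$ with matrix entry $\tilde a_k$. Each sender uses each type once.

The off-diagonal matrix so defined has squared norm at most
$$\sum_kn_k\tilde a_k^2=\frac1M\sum_k\frac{a_k^2}{q_k}\le\frac{\mu^2T}M\le\mu^2 .$$
Set all diagonal entries to $1-2\mu$. Then $\|\bar A\|\le\eta$.

Let $c^y$ equal one on the senders and zero elsewhere. A receiver of type $k$ has $w_i^*=n_k\tilde a_k/(4\mu^2)$. Since $q_k\le1/2$, it is unreached with probability $(1-q_k)^{n_kM}\ge e^{-2-2q_kM}$. There are $N/n_k$ such receivers, and (18) gives the claim. ∎

**Lemma 11** (Hop count). For every $M\ge1$, $\mathrm{Risk}(M)\ge ce^{-4\mu M}$.

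*Proof.* Let $N=\lceil a_1^{-2}\rceil$ and $L=\lceil1/\mu\rceil$. Take an $N$-ary tree of depth $2L+M-1$. Each child sends to its parent over a link of type 1 with entry $\eta/\sqrt N\le a_1$. All other entries vanish, so $\|\bar A\|=\eta$.

Let $v_l$ be the normalized indicator of level $l$, so that $\bar Av_{l+1}=\eta v_l$. Take $c^y=\sum_{l=L+M}^{2L+M-1}v_l$, which has squared norm $L$. The levels $l<L$ are unreached, and on each of them $v_l^\top w^*\ge L\eta^{2L+M}$. By (18), $\mathrm{Risk}(M)\ge\eta^{4L+2M}$. Now use $\eta\ge e^{-2\mu}$ and $\mu L\le2$. ∎

**Lemma 12** (Accumulated waiting). Suppose $\sum_{k:\,q_k\ge1/T}a_k^2/q_k^2\ge(\mu T)^2/2$. Then $\mathrm{Risk}(M)\ge ce^{-CM/T}$ for $M\ge T$.

*Proof.* **Parameters.** Since $\sum_ka_k^2\le1$, the types with $q_k>2/(\mu T)$ contribute at most $(\mu T)^2/4$ to the assumed sum. Keep only the types with $1/T\le q_k\le2/(\mu T)$. For these, $S^2:=\sum_ka_k^2/q_k^2\ge(\mu T)^2/4$. Define
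$$y_k=\frac{a_k^2}{q_k^2S^2},\qquad p_k=\frac{\mu Tq_k}2,\qquad p=\sum_kp_ky_k,\qquad r_k=\frac{p_ky_k}p .$$
Both $(y_k)$ and $(r_k)$ are probability vectors, and $p_k,p\in[\mu/2,1]$. The mean waiting time under $r$ is
$$\bar t=\sum_k\frac{r_k}{q_k}=\frac{\mu T}{2p}\le T .$$
Put $L=\lceil T/\bar t\rceil$ and $N=\lceil32M/\bar t\rceil$.

**Instance.** The clients are the words $x=k_1\cdots k_l$ in the retained types, of length $l\le2L+N$. Client $x$ sends to its child $xk$ over a link of type $k$. Each client has a *hub* coordinate, and each non-root client also has a *relay* coordinate. (The root can be padded with an unused coordinate.) Give the hub of $x$ the mass $r(x)=r_{k_1}\cdots r_{k_l}$, and the relay of $xk$ the mass $r(x)y_k$.

Define a substochastic matrix $P$ on the coordinates as follows.

- A hub stays with probability $1-p$. It moves to its own relay, if it has one, with probability $p$.
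- The relay of $xk$ stays with probability $1-p_k$. It moves to the hub of $x$ with probability $p_k$.

The masses are subinvariant for $P$, because $r(xk)p=r(x)y_kp_k$ and $\sum_kr(x)y_kp_k=r(x)p$. Let $W$ be the diagonal matrix of masses. Jensen's inequality gives $\|W^{1/2}PW^{-1/2}\|\le1$. Set $\bar A=\eta W^{1/2}PW^{-1/2}$. Its only nonzero entry on a link of type $k$ is
$$\eta p_k\sqrt{y_k}=\eta\,\frac{\mu T}{2S}\,a_k\le a_k ,$$
so the instance is admissible.

Let $\chi$ be the indicator of the hubs at depths below $L$, and take $c^y=W^{1/2}\chi$. Then $\|c^y\|^2=L$ and $w^*=W^{1/2}u$, where $u=\chi+\eta Pu$.

**Size of the solution.** The equation for $u$ reads
$$u_{{\rm relay}(xk)}=\frac{\eta p_k\,u_{{\rm hub}(x)}}{\mu+\eta p_k},\qquad u_{{\rm hub}(x)}=\frac{\chi_{{\rm hub}(x)}+\eta p\,u_{{\rm relay}(x)}}{\mu+\eta p},$$
with no relay term at the root. For $v>0$ we have $\eta v/(\mu+\eta v)\ge e^{-2\mu/v}$. Also $2\mu/p_k=4/(q_kT)$ and $2\mu/p=4\bar t/T$.

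A word of length $l\ge L$ has $L$ ancestors on which $\chi=1$, and $L/(\mu+\eta p)\ge L/(3p)\ge2/(3\mu)$. Unrolling the recursion gives

$$
u_{{\rm hub}(x)}\ge\frac2{3\mu}\exp\Big(-\frac4T\Big(l\bar t+\sum_{i=1}^l\frac1{q_{k_i}}\Big)\Big). \tag{19}
$$

**Travel time.** Fix a depth $l\in[L+N,\,2L+N)$. Draw a word of this length with probability $r(x)$, so that its letters are independent with law $r$. To reach it, the sign must cross at least $N$ consecutive links down the tree.

Averaged over the letters, the waiting times on these links are i.i.d. mixtures of geometric variables. They have mean $\bar t$ and second moment at most $\sum_k2r_k/q_k^2\le2T\bar t$. Since $M\le N\bar t/2$, Chebyshev's inequality bounds the probability that the word is reached by $8T/(N\bar t)\le1/4$.

By Markov's inequality, $\sum_i1/q_{k_i}\le2l\bar t$ with probability at least $1/2$. Moreover, $l\bar t\le37M$. So with probability at least $1/4$, the word is unreached and the right side of (19) is at least $\frac2{3\mu}e^{-444M/T}$.

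Each of these $L$ depths thus contributes at least $e^{-888M/T}/(9\mu^2)$ to the sum in (18). Since $\|c^y\|^2=L$, the claim follows. ∎

### B.2 Sampling Noise

**Lemma 13.** $\mathrm{Risk}(M)\ge c\min\{1,\sigma^2/(\mu^2M)\}$.

*Proof.* Assume $\sigma>0$. Take one scalar client with $c^y=1$, $\tilde B=G$ and $\tilde A\sim N(\bar A,\sigma^2)$. Let $\bar A$ be $\eta$ or $\eta-x$, where $x=\min\{\mu,\sigma/\sqrt M\}$. Both values lie in $[0,\eta]$.

The two laws of the $M$ samples have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The two targets differ by $Gx/(\mu(\mu+x))\ge Gx/(2\mu^2)$. Under one of the hypotheses, any estimator misses by at least half this distance with probability at least $1/4$. ∎

### B.3 Proof of Theorem 2

Let $M\ge T$. We first show that $\mathrm{Risk}(M)\ge ce^{-CM/T}$. If $\mu T=1$, this is Lemma 11. Otherwise $\Lambda(T)=\mu T$, that is,
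$$T\sum_{q_k<1/T}\frac{a_k^2}{q_k}+\sum_{q_k\ge1/T}\frac{a_k^2}{q_k^2}=(\mu T)^2 .$$
If the second term is at least half the total, apply Lemma 12. If the first is, Lemma 10 gives $\mathrm{Risk}(M)\ge c(T/M)e^{-2M/T}\ge ce^{-3M/T}$.

Next, for $t\ge T$ the function $qe^{-qt}$ decreases on $q\ge1/T$. Hence
$$\frac1{\mu^2t}\sum_{q_k\ge1/T}\frac{a_k^2}{q_k}e^{-q_kt}\le\frac{(\mu T)^2}{\mu^2t}\cdot\frac{e^{-t/T}}T\le e^{-t/T}.$$
So the exponential bound covers both the first term of $\mathcal R_\pi(CM)$ and the part of $\nu$ coming from types with $q_k\ge1/T$. Lemma 10 covers the rest of $\nu$, and Lemma 13 covers the sampling term. Taking the largest of these lower bounds proves the theorem for $M\ge T$.

If $M<T$, then $\mathrm{Risk}(M)\ge\mathrm{Risk}(\lceil T\rceil)\ge c$, because a protocol may ignore extra rounds. Since $\mathcal R_\pi\le1$, this completes the proof. ∎

## C Proofs of the Consequences

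**Proof of Corollary 3.** Let $R^2$ be the bound of Theorem 1 for one run. Call a run *bad* if its total error exceeds $16R$. Given the earlier runs, this has probability at most $1/256$. By a union bound over subsets, more than $k/4$ runs are bad with probability at most $2^k256^{-k/4}\le\epsilon$. Suppose this does not happen.

Let $\rho_i$ be the $(\lfloor k/2\rfloor+1)$-th smallest of client $i$'s errors. Any output within $\rho_i$ of $g_i^*$ has a strict majority of the outputs within $2\rho_i$. The selected output therefore has this property too. Two strict majorities intersect, so the selected output has error at most $3\rho_i$.

At least $k/2$ of client $i$'s errors are at least $\rho_i$, and at least $k/4$ of these come from good runs. Summing over clients gives
$$\frac k4\sum_i\rho_i^2\le\sum_{\text{good runs}}\|\hat g-g^*\|^2\le k(16R)^2 .$$
Thus $\|\hat g^{\rm med}-g^*\|\le96R$. ∎

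**Proof of Corollary 4.** We have $1\le\|\bar P\|\le\min\{\sqrt n,K\}$ and $\kappa\ge\max\{n,K\}$. By (2), for every sample,
$$\|\tilde A\|\le\|\bar P\|/\kappa\le n^{-1/2},\qquad\|\tilde B\|\le\eta_B\|\bar P\|/\kappa .$$
Averaging $b$ independent samples divides the variance by $b$. Assumptions 1 and 2 therefore hold with
$$\eta=2^{-1/2},\qquad G=\frac{\eta_BK}\kappa,\qquad a_{ij}=\frac{\bar p_{ij}}K,\qquad\sigma^2=\frac n{bK^2}.$$
The independence of the links gives Assumption 3. With these choices, $\Lambda_\infty\le1$ and $G\|w^*\|\le CK\tau$. Apply Corollary 3 and (6). ∎

**Proof of Corollary 5.** Implicit constants here depend on the instance. For large $M$ we have $s=\sigma\sqrt M/\mu\le M$ and every link is fast, so $Z=0$. By (9),
$$\mathbb E\Phi^{(t)}=O(e^{-c_1t/s}+M^{-1/2}).$$
With (14), this shows that $\mathbb E\Phi^{(t)}$ and all $\mathbb E\|w_j^{(t)}-z_{ij}^{(t)}\|^2$ are $O(M^{-1/2})$ for $t\ge M_0$.

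The argument for (7) then shows that the martingale differences $n_X^{(t)}-(\tilde X^{(t)}-\bar X)w^*$ have second moment $O(M^{-1/2})$. The boundary term in (17) has second moment $O(M^{1/2})$. Hence
$$(M-M_0)(\hat g-g^*)=\sum_{t=M_0}^{M-1}\xi^{(t)}+O_{L^2}(M^{1/4}),$$
where the $\xi^{(t)}$ are i.i.d. copies of $\xi$. The central limit theorem finishes the proof. ∎

**Proof of Proposition 6.** Take two scalar clients with $\bar A=0$, $\bar B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and independent links of frequency $1/2$.

VR-HGP uses the odd rounds to update its auxiliary vectors, and applies the reweighted matrices $\hat B^{(2m)}$ to them in the even rounds. For any tuning weights, its output has the form $c^\lambda+\sum_{m<M}\hat B^{(2m)}x_m$, where the $x_m$ depend only on the odd rounds (Terashita & Hara, 2022, Lemma 4).

Condition on the odd rounds and put $x=\sum_mx_m$. Each factor $\delta_{ij}/q_{ij}$ has mean one and variance one, and $\bar B$ is orthogonal. The conditional mean squared error is therefore
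$$\|x-w^*\|^2+\sum_m\|x_m\|^2\ge\|x-w^*\|^2+\frac{\|x\|^2}M\ge\frac{\|w^*\|^2}{M+1}.$$
For this instance, $G=\mu=1$, $T=2$ and $\nu(t)=2e^{-t/2}$. Theorem 1 gives the bound for Anchored HGP. ∎
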